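# How Many Primitive Directions Does an Augmented Lagrangian Method Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we study augmented Lagrangian methods that move the integer variables along primitive directions chosen without reference to the problem functions. Fix the number $n$ of integer variables and the number $p$ of equality constraints, with $1\le p\le n-2$. We prove that $\Omega(\epsilon^{-\gamma})$ directions are needed, in the worst case, to certify optimality among the feasible integer neighbors at penalty parameter $\epsilon$, where

$$\gamma=\frac12\Big(n-1-\frac1\sigma\Big),\qquad \sigma=\sum_{j=1}^{p+1}\frac{2^{j-1}}{n-j}.$$

The bound already holds for quadratic programs whose objective has condition number arbitrarily close to one. It is attained, up to a constant factor, when the constraints are affine and normalized in the integer variables, the Lagrangian is well conditioned in those variables with slope at most $\epsilon^{-1/2}$, and the integer bounds are distant enough. Under the same assumptions, we also determine how long the directions must be.

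**Keywords** MINLP · Augmented Lagrangian methods · Primitive directions · Lower bounds · Geometry of numbers

**Mathematics Subject Classification** 90C11 · 90C30 · 11H06

## 1 Introduction

We are interested in the cost of the integer step in methods for the problem

$$\min\ f(x,z)\quad\text{s.t.}\quad h(x,z)=0,\quad x\in X,\quad z\in\mathcal Z. \tag{1}$$

Here $X$ is a box, $\mathcal Z$ is the set of integer points of a box in $\mathbb R^n$, and $h$ has $p$ components. The functions are smooth in $x$ and need only be defined for integer $z$.

Cristofari, Di Pillo, Liuzzi and Lucidi [4] proposed for Problem (1) the algorithm MIX-ALM, which decreases an augmented Lagrangian by alternating continuous steps with integer steps along primitive directions. If the penalty parameter stays bounded away from zero, then no feasible primitive neighbor of the limiting integer vector has a smaller objective value, with $x$ held at its limit [4, Theorem 3.2(a)].

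This guarantee is obtained by trying every primitive direction that stays in $\mathcal Z$. The implementation in [4] tries only a limited number, drawn from a Sobol sequence, and its results improve when that number grows. It is then natural to ask how far the set of directions can be reduced without losing the guarantee.

For arbitrary functions no reduction is possible, since any single neighbor may be the only better one. We therefore examine well-conditioned, strongly convex problems with linear constraints, where the difficulty comes from the penalty term. Fix $1\le p\le n-2$ and set

$$\sigma_j:=\sum_{i=1}^{j}\frac{2^{i-1}}{n-i},\qquad \sigma:=\sigma_{p+1},\qquad \gamma:=\frac12\Big(n-1-\frac1\sigma\Big),\qquad \alpha:=\frac{2^p-1}{2^{p+1}-1}.$$

For a small penalty parameter $\epsilon$ and the class of Definition 1.2 below, we obtain the following results.

1. Every problem-independent set of directions that preserves the guarantee has $\Omega(\epsilon^{-\gamma})$ elements. In fact, it contains nearly all primitive directions of length up to a small multiple of $\epsilon^{-\gamma/n}$ (Theorem 3.1).
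2. Some set of $O(\epsilon^{-\gamma})$ directions preserves the guarantee (Theorem 3.2).
3. The smallest ball of directions that preserves it has radius of order $\epsilon^{-\alpha}$. This ball contains polynomially more directions than are needed (Theorem 4.1 and Remark 4.1).

The lower bounds carry over to the general class of [4], whereas the upper bounds use the assumptions of Definition 1.2.

Primitive directions were introduced into black-box optimization in [11], and convexity was exploited for unrelaxable integer variables in [10]. Small test sets are classical when they may depend on the data. Graver bases [6] are built from the constraint matrix, and the at most $2(2^n-1)$ Voronoi-relevant vectors of a positive definite quadratic form suffice for that form [3]. It is also known that ill conditioning forces long lattice steps, for instance in monotone difference schemes [9] and in the hard quadratics of [2]. We are not aware of earlier bounds on the number of directions in terms of the penalty parameter.

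The closest earlier result is the weighted Dirichlet theorem of Fishman and Simmons [5, Theorem 1.2]. Its case $a=1/2$ is the arithmetic fact behind the exponent $\alpha$, and the vector used in Section 4 is essentially their extremal example. The exponent $\gamma$, which is our main contribution, requires counting the directions instead of locating the longest one. To this end we use flags of rational subspaces, whose enumeration is well studied [7, 8, 14].

After fixing notation and definitions, we develop the lattice tools and the hard problems in Section 2. The bounds on the number of directions are proved in Section 3, and those on their length in Section 4. Section 5 contains final comments.

### 1.1 Notation

Throughout, $1\le p\le n-2$ and $\kappa>1$ are fixed, and $K:=1/\epsilon$. We write $a\lesssim b$ if $a\le Cb$, where $C$ depends only on $n,p,\kappa$ unless otherwise stated. We write $a\asymp b$ if $a\lesssim b\lesssim a$. The Euclidean norm is $\|\cdot\|$, the orthogonal projection onto a subspace $V$ is $P_V$, and logarithms are in base 2.

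### 1.2 Definitions

A nonzero vector of a lattice is *primitive* if it is not a multiple of another lattice vector by an integer larger than one. A *primitive direction* is a primitive vector of $\mathbb Z^n$, and $D(z)$ is the set of primitive directions $d$ with $z+d\in\mathcal Z$. As in [4], let

$$L(x,z,\mu):=f(x,z)+\mu^Th(x,z),\qquad L_a(x,z,\mu;\epsilon):=L(x,z,\mu)+\frac1\epsilon\|h(x,z)\|^2 .$$

**Definition 1.1** *(State)* A state consists of a problem of the form (1), a feasible point $(x,z)$, a multiplier $\mu$ and a penalty parameter $\epsilon$. For $z+u\in\mathcal Z$, we set

$$\varphi(u):=L_a(x,z+u,\mu;\epsilon)-L_a(x,z,\mu;\epsilon).$$

Note that $\varphi(u)=f(x,z+u)-f(x,z)$ whenever $(x,z+u)$ is feasible.

**Definition 1.2** *(Regular state)* A state is regular if there exist $A\in\mathbb R^{p\times n}$ and $g\in\mathbb R^n$ such that:

- (R1) $\|A\|\le1$, and $h(x,z+u)=Au$ whenever $z+u\in\mathcal Z$;
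- (R2) $\kappa^{-1}\|u\|^2\le L(x,z+u,\mu)-L(x,z,\mu)-g^Tu\le\kappa\|u\|^2$ whenever $z+u\in\mathcal Z$;
- (R3) $\|g\|\le\epsilon^{-1/2}$;
- (R4) $z+u\in\mathcal Z$ for all $u\in\mathbb Z^n$ with $\|u\|\le\|g\|$.

If $L$ has a smooth, strongly convex extension in $z$ with suitable constants, then (R2) holds with $g=\nabla_zL$. However, no function value at a fractional point is involved in the definition.

**Definition 1.3** *(Certifying set)* A set $D$ of primitive directions is $\epsilon$-certifying if the following holds at every regular state with penalty parameter $\epsilon$. If $\varphi(u)\ge0$ for all $u\in D\cap D(z)$, then

$$f(x,z)\le f(x,z+d)\quad\text{for all } d\in D(z)\text{ such that }(x,z+d)\text{ is feasible}. \tag{2}$$

Property (2) is the conclusion of [4, Theorem 3.2(a)].

## 2 The Construction of Hard Problems

In this section, we build problems on which a prescribed direction $d$ is the only one that decreases $L_a$. The idea is to fit a sublevel set of $L_a$ between two consecutive lattice hyperplanes, to fit its relevant section between two further ones, and so on, $p+1$ times. Such a sequence of choices is described by a flag.

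### 2.1 Flags of Rational Subspaces

A *flag of length $j$* is a chain $\{0\}=V_0\subset V_1\subset\dots\subset V_j$ of subspaces spanned by integer vectors, with $\dim V_i=i$. We choose $w_1,\dots,w_j$ so that $w_1,\dots,w_i$ is a basis of $V_i\cap\mathbb Z^n$ for each $i$, and we put

$$\hat w_i:=P_{V_{i-1}^\perp}w_i,\qquad r_i:=\|\hat w_i\|,\qquad \Delta_i:=r_1\cdots r_i,\qquad \Lambda_i:=\mathbb Z^n\cap V_i^\perp,$$

with $\Delta_0:=1$. Up to sign, $\hat w_i$ depends only on the flag. We use three standard facts; see [1] for the first two.

- **(F1)** We have $\det\Lambda_i=\Delta_i\ge1$. The lattice $P_{V_i^\perp}\mathbb Z^n$ has determinant $1/\Delta_i$, and each of its primitive vectors is the vector $\hat w_{i+1}$ of an extension of the flag.
- **(F2)** Every Euclidean lattice $\Lambda$ of rank $m\le n$ has a basis whose lengths have product $\lesssim\det\Lambda$. So, if no nonzero vector is shorter than $\delta$, these lengths and the covering radius are $\lesssim\delta^{1-m}\det\Lambda$. In particular, $\Lambda_i$ has a basis of lengths $\lesssim\Delta_i$.
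- **(F3)** (Mean value formula [12]; see [13, Theorem 2.5].) Let $1\le j<n$ and let $F\ge0$ be a Borel function on $(\mathbb R^n)^j$. Sum $F$ over the $j$-tuples that extend to a basis of a lattice $\Lambda$. The mean of this sum, under the invariant probability measure on lattices of determinant one, equals $\big(\zeta(n)\cdots\zeta(n-j+1)\big)^{-1}\int F$.

The next lemma will serve for both the lower and the upper bound.

**Lemma 2.1** *Let $1\le j\le n-1$, $R\ge1$, $\bar r_1,\dots,\bar r_j>0$ and $T_1,\dots,T_j\ge1$. Consider the vectors $u\in\mathbb Z^n$ with $\|u\|\lesssim R$ for which some flag of length $j$ satisfies*

$$r_i\lesssim\bar r_i,\qquad|\hat w_i^Tu|\lesssim T_i,\qquad i=1,\dots,j,$$

*and has a basis of $\Lambda_j$ of lengths $\lesssim R$. The number of these vectors is*

$$\lesssim R^{n-j}\prod_{i=1}^jT_i\,\bar r_i^{\,n+j-2i}.$$

*Proof* First, fix the flag. The number $\hat w_i^Tu$ differs from the integer $w_i^Tu$ by a linear function of $w_1^Tu,\dots,w_{i-1}^Tu$. Hence $(w_1^Tu,\dots,w_j^Tu)$ takes $\lesssim T_1\cdots T_j$ values. Each value determines a coset of $\Lambda_j$. Since $\Lambda_j$ has a fundamental domain of diameter $\lesssim R$, this coset has $\lesssim R^{n-j}/\Delta_j$ points of norm $\lesssim R$.

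It remains to bound the sum $S$ of $1/\Delta_j$ over the flags with $r_i\lesssim\bar r_i$ for all $i$. Fix a compact set of matrices $G\in SL_n(\mathbb R)$ such that the lattices $G\mathbb Z^n$ form a set of positive measure. Each such $G$ maps the flags of $\mathbb Z^n$ bijectively to those of $G\mathbb Z^n$, and it changes every $r_i$ by a bounded factor. Moreover, every flag has a basis whose Gram–Schmidt coefficients lie in $[-1/2,1/2]$.

Let $C$ be a large constant. Define $F(y_1,\dots,y_j)=\prod_i\|\hat y_i\|^{-1}$ on the independent tuples with such coefficients and with $\|\hat y_i\|\le C\bar r_i$, and $F=0$ elsewhere. Then $S$ is bounded by a constant times the sum in (F3) for each lattice $G\mathbb Z^n$. Therefore $S\lesssim\int F$.

Given $y_1,\dots,y_{i-1}$, the component of $y_i$ in their span ranges over a set of volume $\|\hat y_1\|\cdots\|\hat y_{i-1}\|$, while $\hat y_i$ ranges over a ball of dimension $n-i+1$. Thus

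$$\int F=\prod_{i=1}^j\int_{y\in\mathbb R^{n-i+1},\ \|y\|\le C\bar r_i}\|y\|^{j-i-1}\,dy\lesssim\prod_{i=1}^j\bar r_i^{\,n+j-2i}. \qquad\square$$

### 2.2 Choice of the Parameters

Given $K>1$ and positive numbers $R,\theta_1,\dots,\theta_p$, let $\theta_0:=K^{-1/2}$ and $\theta_{p+1}:=1$. For $j=1,\dots,p+1$, define

$$T_j:=K\theta_{j-1}^2,\qquad\bar r_j:=\frac{T_j}{R\theta_j},\qquad N_j:=R^{n-j}\prod_{i=1}^jT_i\,\bar r_i^{\,n+j-2i}, \tag{3}$$

and let $N_0:=R^n$. The exponent $\gamma$ arises because a weighted geometric mean of the $N_j$ does not depend on $R,\theta_1,\dots,\theta_p$.

**Lemma 2.2** *The following hold.*

*(a) The sum of $\min_{0\le j\le p+1}N_j$, over all choices of $R,\theta_1,\dots,\theta_p$ that are integer powers of 2, is $\lesssim K^\gamma$.*

*(b) If $R=K^{\gamma/n}$ and $\theta_j=K^{(\sigma_j/\sigma-1)/2}$, then, for $j=1,\dots,p+1$,*

$$N_j=R^n,\qquad\theta_j\,\bar r_j^{\,n-j+1}\prod_{i<j}\bar r_i=1,\qquad\bar r_1\cdots\bar r_j\le R. \tag{4}$$

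*Proof* From (3), we get

$$\frac{N_j}{N_{j-1}}=\theta_j\,\bar r_j^{\,n-j+1}\prod_{i<j}\bar r_i,\qquad\frac{\bar r_{j+1}}{\bar r_j}=\Big(\frac{\theta_j}{\theta_{j-1}}\Big)^2\frac{\theta_j}{\theta_{j+1}}. \tag{5}$$

Set $\nu_j:=\log(N_j/K^{(n-1)/2})$ and $\omega_j:=(n-j)\log(\theta_j/\theta_{j-1})$. Since $N_1=\theta_1^{1-n}$, we have $\omega_1=-\nu_1$. Furthermore, (5) gives

$$\nu_{j+1}-2\nu_j+\nu_{j-1}=\log\frac{\theta_{j+1}}{\theta_j}+(n-j)\log\frac{\bar r_{j+1}}{\bar r_j}=2\omega_j-\omega_{j+1}.$$

In other words, $\omega_{j+1}+\nu_{j+1}=2(\omega_j+\nu_j)-\nu_{j-1}$. By induction,

$$-\omega_j=\nu_j+\sum_{i=0}^{j-2}2^{j-2-i}\nu_i,\qquad j=1,\dots,p+1. \tag{6}$$

The coefficients on the right-hand side add up to $2^{j-1}$. Divide (6) by $n-j$, sum over $j$, and use $\sum_j\omega_j/(n-j)=\frac12\log K$. We obtain positive weights $a_0,\dots,a_{p+1}$, which add up to one and depend only on $n$ and $p$, such that $\sum_ja_j\nu_j=-(\log K)/(2\sigma)$. Equivalently,

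$$\sum_{j=0}^{p+1}a_j\log(N_j/K^\gamma)=0.$$

Hence, with $c=\min_ja_j$,

$$\min_j\log(N_j/K^\gamma)\le-c\max_j|\log(N_j/K^\gamma)|.$$

By (6) and the definition of $N_0$, the map $(\log R,\log\theta_1,\dots,\log\theta_p)\mapsto(\nu_0,\dots,\nu_p)$ is affine. Its linear part is triangular, invertible and independent of $K$. So the terms of the sum in (a), divided by $K^\gamma$, decay exponentially with the distance from one point of $\mathbb R^{p+1}$, uniformly in $K$. This proves (a).

In case (b), we have $\nu_0=-(\log K)/(2\sigma)$ and $\omega_j=-2^{j-1}\nu_0$. Then (6) yields $\nu_j=\nu_0$ for all $j$, and (5) yields the second relation in (4). For $j=1$, this relation and $\bar r_1=1/(R\theta_1)$ give $\bar r_1=R^{1/(n-1)}$. Finally,

$$\log\frac{\bar r_{j+1}}{\bar r_j}=\frac{2\omega_j}{n-j}-\frac{2\omega_j}{n-j-1}<0,$$

so $\bar r_1\cdots\bar r_j\le R^{j/(n-1)}\le R$. $\square$

### 2.3 Problems with a Single Improving Direction

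Our hard problems have the form

$$\begin{aligned}\min\ &\ \|x\|^2+q(z)+g^Tz\\ \text{s.t. }&\ x+Az=0,\quad x\in[-1,1]^p,\quad z\in\mathbb Z^n,\quad \|z\|_\infty\le\lceil\sqrt K\rceil,\end{aligned} \tag{7}$$

where $A$ has orthonormal rows, $\|g\|\le\sqrt K$, and $q$ is a quadratic form with eigenvalues in $[\kappa^{-1},\kappa]$. The state $(x,z,\mu)=(0,0,0)$ is regular, and

$$\varphi(u)=q(u)+g^Tu+K\|Au\|^2.$$

We call a primitive direction $d$ *$\epsilon$-indispensable* if some problem (7) satisfies the following: $(0,d)$ is feasible, $\varphi(d)=-1/4$, and $\varphi(u)>0$ for all $u\in\mathbb Z^n\setminus\{0,d\}$. Every $\epsilon$-certifying set contains every $\epsilon$-indispensable direction.

**Proposition 2.1** *Let $d\in\mathbb Z^n$ and consider a flag of length $p+1$. Put $s_j:=\|P_{V_j}d\|/\|d\|$ and $s:=s_{p+1}$. Then $d$ is $\epsilon$-indispensable provided that*

- *(i) $w_1^Td=1$ and $Ks_1^2\ge2$;*
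- *(ii) $4\|d\|\,r_js_j\le Ks_{j-1}^2$ for $j=2,\dots,p+1$;*
- *(iii) $2\sqrt{1-s^2}/s^2\le\min\{1/2,\ 1-1/\kappa\}$.*

*Proof* Write $R=\|d\|$, $V=V_{p+1}$, $\bar d=P_Vd$ and $t=1/(4R^2)$. Let the rows of $A$ be an orthonormal basis of $V\cap d^\perp$, so that $Ad=0$. Define

$$\tau(v):=\frac{\bar d^{\,T}v}{\|\bar d\|^2},\qquad q(v):=\|v-\tau(v)d\|^2+R^2\tau(v)^2,\qquad g^Tv:=-(1+t)R^2\tau(v).$$

Let us check that these data are admissible. We have

$$q(v)-\|v\|^2=2\tau(v)\big(R^2\tau(v)-d^Tv\big),$$

and the two linear forms on the right have norms $1/(sR)$ and $R\sqrt{1-s^2}/s$. By (iii), the eigenvalues of $q$ lie in $[\kappa^{-1},\kappa]$ and are at least $1/2$.

Condition (iii) also implies $s\ge0.9$, so $\|g\|=(1+t)R/s\le\sqrt2R$. By (i), $d$ is primitive and $s_1=1/(r_1R)\le1/R$, whence $K\ge2R^2$. Thus $\|g\|\le\sqrt K$ and $(0,d)$ is feasible.

Next, we claim that

$$K\|Av\|^2\ge2R^2\max\{|\tau(v)|,\tau(v)^2\}\qquad\text{for all }v\in\Lambda_1. \tag{8}$$

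If $v\perp V$, then $\tau(v)=0$ and the claim is clear. Otherwise, let $j\ge2$ be the first index with $v\notin\Lambda_j$. Write $P_Vv=\tau\bar d+y$, where $\tau=\tau(v)$, $y\in V\cap d^\perp$ and $\|y\|=\|Av\|$. Projecting this identity onto $V_{j-1}$, we get

$$\|y\|\ge|\tau|Rs_{j-1}. \tag{9}$$

Moreover, $\hat w_j^Tv=w_j^Tv$ is a nonzero integer. Using (9), we obtain

$$1\le|\hat w_j^Tv|\le r_j\big(|\tau|Rs_j+\|y\|\big)\le\frac{2r_js_j}{s_{j-1}}\|y\|. \tag{10}$$

Multiplying the two lower bounds on $\|y\|$ and using (ii) gives $K\|y\|^2\ge2R^2|\tau|$. Squaring (9) and using (i) gives $K\|y\|^2\ge2R^2\tau^2$. This proves (8).

Since $w_1^Td=1$, every $u\in\mathbb Z^n$ can be written as $u=md+v$ with $m\in\mathbb Z$ and $v\in\Lambda_1$. With $\tau=\tau(v)$,

$$\varphi(u)=q(v)+K\|Av\|^2+R^2(a+b\tau),\qquad a:=m(m-1-t),\quad b:=2m-1-t.$$

In particular, $\varphi(d)=-1/4$. If $m\in\{0,1\}$ and $v\ne0$, then $|b|\le2$, $R^2a\ge-1/4$ and $q(v)\ge1/2$. Hence $\varphi(u)\ge1/4$ by (8).

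If $m\notin\{0,1\}$, then $a\ge3/2$ and $b^2=4a+(1+t)^2<8a$. Hence (8) gives $\varphi(u)\ge R^2(2\tau^2+b\tau+a)>0$. $\square$

## 3 Complexity Results

In this section, we first show that most directions up to a certain length admit a flag as in Proposition 2.1. Then we show that a set of the same order of magnitude is certifying. Last, we apply both results to MIX-ALM.

**Theorem 3.1** *Let $1\le p\le n-2$, $\kappa>1$ and $\delta\in(0,1)$. There exists $c_\delta>0$ such that, for all sufficiently small $\epsilon$, all but a fraction $\delta$ of the primitive directions of length at most $c_\delta\,\epsilon^{-\gamma/n}$ are $\epsilon$-indispensable. In particular, every $\epsilon$-certifying set has $\gtrsim\epsilon^{-\gamma}$ elements.*

*Proof* Let $K_0$ be large, and take $R,\theta_j,\bar r_j,T_j$ from Lemma 2.2(b), with $K_0$ in place of $K$. Note that $\theta_0<\theta_1<\dots<\theta_{p+1}$, that $T_j\ge1$, and that $\theta_p\to0$ as $K_0\to\infty$.

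There are $\asymp R^n$ primitive directions $d$ with $\|d\|\le R$. We discard some of them in $p+2$ stages, losing at most a fraction $\delta/(p+2)$ of the original set each time. At stage 0, we discard those with $\|d\|<\delta_0R$, for a small $\delta_0>0$.

At stage $j=1,\dots,p+1$, we choose a number $\delta_j\in(0,1)$ and construct $V_j$ for each remaining $d$. Implied constants may depend on the numbers $\delta_i$ already chosen, but never on $K_0$ or $d$. The induction hypothesis is

$$r_i\asymp\bar r_i,\qquad s_i\asymp\theta_i,\qquad1\le i<j. \tag{11}$$

Let $d':=P_{V_{j-1}^\perp}d$. By (11), $\|d'\|\asymp R$ when $K_0$ is large. For $w\in V_{j-1}^\perp$, let $w^\perp$ be its component orthogonal to $d'$, and set

$$\Psi(w):=\Big(\frac{w^\perp}{\bar r_j},\ \frac{w^Td}{T_j}\Big),\qquad M:=\Psi\big(P_{V_{j-1}^\perp}\mathbb Z^n\big).$$

Since $T_j=R\theta_j\bar r_j$, relations (4) and (11) give

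$$\|w\|\lesssim\bar r_j\|\Psi(w)\|,\qquad\det M=\frac{\|d'\|}{\Delta_{j-1}\,\bar r_j^{\,n-j}\,T_j}\asymp1.$$

We discard $d$ if $M$ has a nonzero vector shorter than $\delta_j$. Such a vector can be taken primitive, so it extends the flag with $r_j\lesssim\delta_j\bar r_j$ and $|\hat w_j^Td|\le T_j$. For $i<j$, we have $|\hat w_i^Td|\le r_is_i\|d\|\lesssim T_i$. Also, $\Delta_j\lesssim R$ by (4), so $\Lambda_j$ has a basis of lengths $\lesssim R$ by (F2).

Lemma 2.1, with $\delta_j\bar r_j$ in place of $\bar r_j$, bounds the number of discarded directions by a constant times $\delta_j^{n-j}N_j=\delta_j^{n-j}R^n$. The constant does not depend on $\delta_j$, and $j<n$. So we can fix $\delta_j$ small enough for the loss to be as required.

For the remaining directions, (F2) bounds the covering radius of $M$ by a constant $C_j$. We distinguish three cases to select $\hat w_j$.

*Case $j=1$.* Here $T_1=1$. Since $d$ is primitive, the last coordinate on $M$ takes exactly the integer values. The sublattice on which it vanishes therefore has determinant $\det M$, and we may assume that its covering radius is at most $C_1$ too. Hence there is $w_1\in\mathbb Z^n$ with $w_1^Td=1$ and $C_1\le\|w_1^\perp\|/\bar r_1\le3C_1$. This vector is primitive, $r_1\asymp\bar r_1$, and $s_1=1/(r_1\|d\|)\asymp\theta_1$.

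*Case $2\le j\le p$.* Take a point of $M$ within distance $C_j$ of a point whose two components both have norm $2C_j$. Dividing it by an integer not exceeding $5C_j/\delta_j$ makes it primitive. The resulting vector $\Psi(\hat w_j)$ has both components of norm $\asymp1$. Thus $r_j\asymp\bar r_j$ and

$$s_j^2=s_{j-1}^2+\frac{(\hat w_j^Td)^2}{r_j^2\|d\|^2}\asymp\theta_j^2 .$$

*Case $j=p+1$.* Here $T_j=R\bar r_j$. Take $\Psi(w)\in M$ within distance $C_j$ of $(0,(B+1)C_j)$, where $B$ is a large constant depending only on $\kappa$. The tangent of the angle between $w$ and $d'$ is at most $1/B$. Let $\hat w_{p+1}$ be the primitive lattice vector on the ray of $w$. Then $r_{p+1}\lesssim\bar r_{p+1}$ and $1-s_{p+1}^2\le B^{-2}$, so condition (iii) of Proposition 2.1 holds.

For every direction that survives all stages, we now have $K_0s_1^2\gtrsim1$ and

$$\|d\|\,r_js_j\lesssim R\,\bar r_j\theta_j=K_0\theta_{j-1}^2\lesssim K_0s_{j-1}^2,\qquad j=2,\dots,p+1.$$

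So conditions (i) and (ii) hold for $K=CK_0$, with $C$ a sufficiently large constant. Taking $K_0=1/(C\epsilon)$ and $c_\delta=C^{-\gamma/n}$ completes the proof. $\square$

We turn to the upper bound. Let $K\ge2$. For $A\in\mathbb R^{p\times n}$ with $\|A\|\le1$, define the norm

$$\|v\|_A^2:=\|v\|^2+(K-1)\|Av\|^2.$$

Let $D_\epsilon$ be the set of primitive directions $u$ for which there exist such an $A$ and a vector $g$ satisfying

$$\|g\|\le\sqrt K,\qquad\|u\|_A^2\le\kappa|g^Tu|,\qquad|g^Tv|\le2\kappa\|v\|_A^2\quad\text{for all }v\in\mathbb Z^n. \tag{12}$$

**Proposition 3.1** *At a regular state with $\epsilon\le1/2$, if $\varphi(d)<0$ for some $d\in D(z)$, then $\varphi(u)<0$ for some $u\in D_\epsilon\cap D(z)$. Hence $D_\epsilon$ is $\epsilon$-certifying.*

*Proof* By (R1) and (R2), whenever $z+v\in\mathcal Z$,

$$g^Tv+\kappa^{-1}\|v\|_A^2\le\varphi(v)\le g^Tv+2\kappa\|v\|_A^2 .$$

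Let $\beta$ be the maximum of $-g^Tv/\|v\|_A^2$ over $v\in\mathbb Z^n\setminus\{0\}$. It is attained, since the ratio is positive at $d$ and tends to zero at infinity. If $\beta\le2\kappa$, then $d$ itself satisfies (12).

Otherwise, let $u$ attain the maximum. It is primitive, and it satisfies (12) with $g/\beta$ in place of $g$. Moreover, $\|u\|^2\le-g^Tu/\beta$ implies $\|u\|\le\|g\|$, so $u\in D(z)$ by (R4). Finally, $\varphi(u)\le(2\kappa-\beta)\|u\|_A^2<0$. $\square$

**Theorem 3.2** *Let $1\le p\le n-2$, $\kappa>1$ and $\epsilon\le1/2$. The $\epsilon$-certifying set $D_\epsilon$ has $\lesssim\epsilon^{-\gamma}$ elements, all of length $\lesssim\epsilon^{-\alpha}$.*

*Proof* Let $u,A,g$ satisfy (12), and let $\|\cdot\|_*$ be the dual norm of $\|\cdot\|_A$. Then

$$K^{-1/2}\|w\|\le\|w\|_*\le\|w\|,$$

with equality on the right when $Aw=0$. Put $\rho:=\|g\|_*$. By (12), $\|u\|\le\|u\|_A\le\kappa\rho$ and $\rho\le\sqrt K$.

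*Step 1: a flag associated with $u$.* Apply (F2) to $\mathbb Z^n$ with the norm $\|\cdot\|_A$. We obtain a basis $b_1,\dots,b_n$, which we order so that the lengths $\lambda_i:=\|b_i\|_A\ge1$ are non-increasing. Let $w_1,\dots,w_n$ be the dual basis. The number $1/\|w_i\|_*$ is the $\|\cdot\|_A$-distance from $b_i$ to the span of the other basis vectors, so (F2) gives

$$\|w_i\|_*\lesssim1/\lambda_i,\qquad\|w_i\|\lesssim\sqrt K/\lambda_i .$$

Let $V_j:=\operatorname{span}(w_1,\dots,w_j)$, so that $b_{j+1},\dots,b_n$ is a basis of $\Lambda_j$. Define

$$\theta_0:=K^{-1/2},\qquad\theta_j:=\max_{w\in V_j\setminus\{0\}}\frac{\|w\|_*}{\|w\|}.$$

Since $V_{p+1}$ meets $\ker A$ nontrivially, we have $\theta_0\le\theta_1\le\dots\le\theta_{p+1}=1$.

*Step 2: two inequalities.* Fix $j\le p+1$. Splitting a vector of $V_j$ orthogonally along $V_{j-1}$ and $\hat w_j$ shows that $\theta_j\le\theta_{j-1}+\|\hat w_j\|_*/r_j$. Also, $r_j\le\|w_j\|$ and $\|\hat w_j\|_*\le\|w_j\|_*+\theta_{j-1}\|w_j\|$. Using $\sqrt K\theta_{j-1}\ge1$, we obtain

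$$r_j\theta_j\lesssim\sqrt K\,\theta_{j-1}/\lambda_j. \tag{13}$$

Next, write $g=g'+g''$, where $g'':=\sum_{i\ge j}(g^Tb_i)w_i$ and $g'\in V_{j-1}$. By (12), $|g^Tb_i|\lesssim\lambda_i^2$, so $\|g''\|_*\lesssim\lambda_j$. Consequently, $\|g'\|\le\|g\|+\sqrt K\|g''\|_*\lesssim\sqrt K\lambda_j$, and

$$\rho\le\theta_{j-1}\|g'\|+\|g''\|_*\lesssim\sqrt K\,\theta_{j-1}\lambda_j. \tag{14}$$

Combining (13) and (14), we get

$$r_j\lesssim\frac{K\theta_{j-1}^2}{\rho\,\theta_j},\qquad|\hat w_j^Tu|\le\theta_jr_j\|u\|_A\lesssim K\theta_{j-1}^2. \tag{15}$$

These are the bounds $\bar r_j$ and $T_j$ of (3), with $R=\rho$.

*Step 3: the number of directions.* Since $\sigma\ge2^p/(n-p-1)\ge(p+1)/(n-p-1)$, we have $\gamma\ge np/(2p+2)$. So there are $\lesssim K^\gamma$ vectors $u$ arising with $\rho\le K^{p/(2p+2)}$.

Assume now that $\rho>K^{p/(2p+2)}$, and put $m:=\sqrt K/\rho$. Then $m\ge1$ and $m^p\le\rho$. We claim that $\Lambda_j$ has a basis of lengths $\lesssim\rho$ for each $j\le p+1$.

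This is clear if $\lambda_{j+1}\le\rho$. Otherwise, $\lambda_i>\rho$ for all $i\le j$, and multiplying the inequalities (13) gives

$$\Delta_j\lesssim m^j\theta_0/\theta_j\le m^p\le\rho .$$

Here we used $\theta_0\le\theta_j$ for $j\le p$, and $m\theta_0=1/\rho\le1$ for $j=p+1$. The claim follows from (F2).

Round $\rho,\theta_1,\dots,\theta_p$ up to integer powers of 2, and call the first rounded value $R$. This affects (15) only by constant factors and keeps $T_j\ge1$. By Lemma 2.1, the number of vectors $u$ with given rounded values is $\lesssim N_j$ for each $j=1,\dots,p+1$. It is trivially $\lesssim N_0$ as well. By Lemma 2.2(a), the total is $\lesssim K^\gamma$.

*Step 4: the length.* With $y_j:=K\theta_j/\rho$, the first inequality in (15) reads $r_jy_j\lesssim y_{j-1}^2$. Raise it to the power $2^{p+1-j}$ and multiply over $j=1,\dots,p+1$. Since

$$\prod_{j=1}^{p+1}r_j^{2^{p+1-j}}=\Delta_{p+1}\prod_{j=1}^p\Delta_j^{2^{p-j}}\ge1,$$

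we obtain $K/\rho\lesssim(\sqrt K/\rho)^{2^{p+1}}$. Hence $\|u\|\le\kappa\rho\lesssim K^\alpha$. $\square$

To state the consequences for MIX-ALM, let us recall its rules [4, Algorithm 1]. After the continuous step, a direction is accepted only if it decreases $L_a$ by at least $\xi^k/\epsilon^k$. If no direction is accepted, the parameter $\xi^k>0$ is reduced by a fixed factor. The penalty parameter $\epsilon^k$ is kept if $z$ has not moved and $\|h\|_\infty$ is at most a fixed fraction of its previous value; otherwise it is reduced by a fixed factor. We modify only the set of directions that is tried.

**Corollary 3.1** *Let $1\le p\le n-2$ and $\kappa>1$.*

*(a) Let $\epsilon$ be small. Suppose that the directions come from a possibly randomized rule that sees only the bounds, the iterates, the algorithm's parameters and whether earlier trials succeeded. Start MIX-ALM from $(x,z,\mu)=(0,0,0)$, with penalty parameter $\epsilon$ and with $0$ in the box of admissible multipliers. For every integer $M\ge1$, there is a problem (7) on which the origin violates (2) and the probability of leaving it within $M$ trials is $\lesssim M\epsilon^\gamma$.*

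*(b) Suppose that iteration $k$ tries the directions of $D_{\epsilon^k}\cap D(z^k)$, and that $\epsilon^k=\epsilon\le1/2$ for all large $k$. Then every limit point of the iterates and multiplier estimates $(x^{k+1},z^k,\bar\mu^k)$ is feasible, and it satisfies (2) if it defines a regular state.*

*Proof* At the origin of a problem (7), both $h$ and $\nabla_xL$ vanish, and the Newton matrix of the continuous step is $\left(\begin{smallmatrix}2I&I\\I&0\end{smallmatrix}\right)$. So the step is zero, it is accepted, and the multiplier stays at zero. Consider the problem associated with an indispensable direction $d$. Until $d$ is tried, every trial fails and neither the point nor the penalty parameter changes.

Thus the rule has the same behavior on all these problems until it tries the corresponding $d$. By Theorem 3.1, there are $\gtrsim\epsilon^{-\gamma}$ choices of $d$, and averaging over them proves (a).

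In case (b), the updating rules imply that $z^k$ is eventually constant, that $\xi^k\to0$, and that $h(x^k,z^k)\to0$. Passing to the limit in the failed acceptance tests gives $\varphi(u)\ge0$ for all $u\in D_\epsilon\cap D(z)$. It remains to apply Proposition 3.1. $\square$

**Remark 3.1** The Sobol rule of [4] does not use the values of $f$ and $h$, so Corollary 3.1(a) applies to it. A rule that builds a model from function values is not covered, and it may be far cheaper on the problems (7). Note also that the bound is a worst-case one: the hard problems depend on $\epsilon$.

## 4 Examples

In this section, we give an explicit indispensable direction that is much longer than the typical ones of Theorem 3.1. As mentioned in the introduction, it is adapted from [5].

**Theorem 4.1** *Let $1\le p\le n-2$, $\kappa>1$, and let $m\ge2$ be an integer. If $1/\epsilon\ge7m^{2^{p+1}-1}$, then*

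$$d=(1,\ m,\ m^3,\ m^7,\ \dots,\ m^{2^p-1},\ 0,\dots,0)^T$$

*is $\epsilon$-indispensable. Consequently, for small $\epsilon$, the least radius of a ball centered at the origin whose primitive directions form an $\epsilon$-certifying set is $\asymp\epsilon^{-\alpha}$.*

*Proof* The nonzero entries of $d$ satisfy $d_1=1$ and $d_j=md_{j-1}^2$ for $j=2,\dots,p+1$. Take for $w_j$ the $j$th coordinate vector. Then $r_j=1$, $s_{p+1}=1$, and

$$d_j\le\|d\|s_j\le\sqrt{4/3}\,d_j .$$

Since $K\ge7md_{p+1}^2$, we have $Ks_1^2=K/\|d\|^2\ge2$ and

$$4\|d\|^3s_j\le7d_{p+1}^2d_j\le Kd_{j-1}^2\le K\|d\|^2s_{j-1}^2 .$$

So Proposition 2.1 applies. The largest admissible $m$ gives $\|d\|\asymp\epsilon^{-\alpha}$, and Theorem 3.2 gives the matching upper bound. $\square$

In this example, $q(z)=\|z\|^2$, so the objective is a squared Euclidean distance up to an additive constant. For instance, with one constraint and $\epsilon=10^{-6}$, the direction $(1,52,0,\dots,0)^T$ cannot be omitted.

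**Remark 4.1** By Theorem 4.1, a certifying ball contains $\gtrsim\epsilon^{-n\alpha}$ primitive directions. From the bounds $(2^{p+1}-1)/n<\sigma\le(2^{p+1}-1)/(n-p-1)$ and $2^{p+1}>p+2$, we get

$$n\alpha-\tfrac12<\gamma<n\alpha .$$

Hence, trying all directions up to a given length always wastes a power of $1/\epsilon$. Table 1 lists some values. For $p=1$, the optimal exponent reduces to $\gamma=(n-1)^2/(3n-4)$.

**Table 1** Exponent of $1/\epsilon$ in the number of directions

| $(n,p)$ | Smallest certifying set, $\gamma$ | Smallest certifying ball, $n\alpha$ |
|---|---|---|
| (3, 1) | 4/5 | 1 |
| (4, 1) | 9/8 | 4/3 |
| (10, 1) | 81/26 | 10/3 |
| (4, 2) | 45/32 | 12/7 |
| (10, 2) | 1863/470 | 30/7 |

## 5 Conclusions

For $1\le p\le n-2$ and regular states, we have shown that the number of problem-independent primitive directions needed for the integer optimality guarantee of MIX-ALM is exactly of order $\epsilon^{-\gamma}$. In particular, a budget of such directions that depends only on the dimension cannot preserve the guarantee, even for well-conditioned quadratic programs. Since MIX-ALM reduces $\epsilon$ after every integer move, the worst-case requirement grows geometrically with the number of moves, on sufficiently wide boxes.

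We have not determined the optimal number of directions when (R3) or (R4) is dropped, although the lower bound remains valid in those cases. Nor do we give an efficient procedure for listing $D_\epsilon$. Our results indicate that a substantial saving requires directions that depend on the problem functions.
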